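# A Short Primal Proof of a Corrected Competitive Ratio for Regularization-Assisted Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiao et al. state a competitive ratio for Regularization-Assisted Control (RAC), an online algorithm that allocates cloud and edge resources from inaccurate predictions. We show that the statement is false as printed, and we give a short proof of a corrected one. The proof uses a single first-order optimality inequality, with no dual program, multipliers, or knapsack reformulation. It yields the published ratio under three conditions: (1) the caps leave headroom for the prediction error; (2) every positive residual workload is at least one unit, as it is for integer inputs; (3) either reconfiguration is charged per route, or the largest cap is large relative to the number of routes per cloud. Counterexamples show that none of the three can simply be dropped. Under the first two conditions, and with a suitable regularization parameter, our bound is logarithmic in the caps, whereas the published one is at least linear.**

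## I. Introduction

A service that spans edge and core clouds must keep virtual machines (VMs) and servers running at both ends of every route it uses. It pays for operating them and pays again for starting more, and it knows prices and workloads only approximately. For this problem, Jiao et al. [5] designed RAC. Their main result is that RAC has competitive ratio $r_1\rho^2$, where

$$r_1=1+m(\Delta+\varepsilon)\ln(1+\Delta/\varepsilon).$$

Here $m$ is the largest number of core clouds available to an edge cloud, $\Delta$ is the largest cap, $\varepsilon>0$ is a parameter of RAC, and $\rho=\delta_u/\delta_l$ measures the prediction error.

The argument outlined in [5] has many stages. It rewrites the caps as knapsack constraints, proves that this preserves feasibility, linearizes and dualizes the offline problem, builds a dual solution from Karush-Kuhn-Tucker (KKT) multipliers, and bounds five cost terms against that solution.

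In this paper, we use one fact instead: *the regularized allocation is a cheapest feasible allocation when resources are priced by the gradient of the regularized objective.* Its total bill at these prices is at most the cost, counted per route, of any feasible schedule. The same bill pays for its operational cost and, up to a factor, for its reconfigurations.

We do not prove the statement of [5] verbatim, because it fails even with exact predictions and integer data (Section IV). For the same algorithm and the same objective, and assuming the headroom condition (H) below, we prove the ratio $Nr_0\rho^2$, where

$$r_0=1+(1+m\varepsilon/\gamma)\ln(1+\Delta/\varepsilon).$$

Here $N$ is the largest number of routes that share a reconfiguration charge, and $\gamma$ is the smallest positive workload left over after some routes are filled. When $\gamma\ge1$, this implies the published ratio if $N=1$ or $\Delta\ge(2+\varepsilon)N$.

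## II. Model Formulation

### A. Models

**Clouds and Routes:** Edge cloud $i$ may use the core clouds $j\in\mathcal J_i$, and we call each such pair $(i,j)$ a *route*. Let $m=\max_i|\mathcal J_i|$. In slot $t\in\{1,\dots,T\}$, edge cloud $i$ receives workload $\lambda_{it}\ge0$. Not all workloads are zero.

**Resources and Caps:** Route $(i,j)$ has its own set $E_{ij}$ of four resources: edge VMs, edge servers, core VMs, and core servers. An allocation $u$ gives a real amount $u_e$ to every resource $e$. We also write the four amounts on a route as $x_{ij},z_{ij},y_{ij},w_{ij}$, in that order. Resource $e$ has cap $\Delta_e>0$. Let $\Delta=\max_e\Delta_e$ and $U_{ij}=\min_{e\in E_{ij}}\Delta_e$.

**Pools and Prices:** In the *pooled model*, which is the model of [5], the resources of one kind at one cloud form a pool. In the *per-route model*, each resource is a pool by itself. We treat both together, with $N$ denoting the largest pool size. Resource $e$ has operational price $\alpha_{et}\ge0$ and reconfiguration price $\beta_e\ge0$. All resources in a pool $Q$ have the same prices, written $\alpha_{Qt}$ and $\beta_Q$.

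**Predictions:** A predicted operational price or workload lies between $\delta_l$ and $\delta_u$ times its true value. As in Theorem 4 of [5], predictions are divided by $\delta_l$ before use. With $\rho=\delta_u/\delta_l$, the inputs of the algorithm then satisfy

$$\alpha_{et}\le\hat\alpha_{et}\le\rho\alpha_{et},\qquad \lambda_{it}\le\hat\lambda_{it}\le\rho\lambda_{it}.$$

**Residual Workload:** Let $\gamma$ be the smallest positive number of the form $\hat\lambda_{it}-\sum_{j\in S}U_{ij}$, with $S\subseteq\mathcal J_i$. If the caps and the $\hat\lambda_{it}$ are integers, then $\gamma\ge1$. When the true workloads are integers, the $\hat\lambda_{it}$ can be rounded down without violating the inequalities above.

### B. Problem Formulation

An allocation is feasible in slot $t$ if there are *loads* $s_{ij}$ such that

$$
\begin{aligned}
&0\le s_{ij}\le x_{ij}\le z_{ij},\quad s_{ij}\le y_{ij}\le w_{ij}, &&\forall (i,j), &&\text{(1a)}\\
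&u_e\le\Delta_e, &&\forall e, &&\text{(1b)}\\
&\textstyle\sum_{j\in\mathcal J_i}s_{ij}\ge\lambda_{it}, &&\forall i. &&\text{(1c)}
\end{aligned}
$$

A *schedule* is a sequence of allocations $u_1,\dots,u_T$, with $u_0=0$. Write $u_t(Q)=\sum_{e\in Q}u_{et}$. Problem $\mathbf P$ minimizes

$$P(u)=\sum_t\sum_Q\Big[\alpha_{Qt}\,u_t(Q)+\beta_Q\big(u_t(Q)-u_{t-1}(Q)\big)^+\Big]$$

over feasible schedules, and its optimal value is $P_{opt}$. Problem $\hat{\mathbf P}$, with objective $\hat P$, uses $\hat\alpha,\hat\lambda$ in place of $\alpha,\lambda$. We assume that it is feasible, since otherwise RAC is undefined. We also use the predicted cost counted per route,

$$F(u)=\sum_t\sum_e\big[\hat\alpha_{et}u_{et}+\beta_e(u_{et}-u_{e,t-1})^+\big].$$

Since $\alpha\le\hat\alpha$ and $(\cdot)^+$ is subadditive, $P\le\hat P\le F$.

The *headroom condition* is that some optimal schedule $u^*$ of $\mathbf P$ has loads $s^*$ with

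$$\sum_{j\in\mathcal J_i}\min\{U_{ij},\rho s^*_{ijt}\}\ge\hat\lambda_{it},\qquad\forall i,t.\tag{H}$$

It holds automatically if $\rho=1$, if $m=1$, or if $s^*_{ijt}\le U_{ij}/\rho$ throughout. It replaces the informal requirement in [5] that operational prices be much smaller than reconfiguration prices; see Remark 1 and Section IV.

## III. Algorithm and Analysis

### A. Regularization-Assisted Control

Let $\eta_e=\ln(1+\Delta_e/\varepsilon)$ and $\eta=\ln(1+\Delta/\varepsilon)$. RAC [5] cuts time into prediction windows of $\ell\ge1$ slots. The last slot of a window is its *anchor*. In each window, RAC performs two steps.

- Step 1: For each slot $t$ in turn, let $u_t$ minimize
$$\sum_e\Big[\hat\alpha_{et}u_e+\frac{\beta_e}{\eta_e}\Big((u_e+\varepsilon)\ln\frac{u_e+\varepsilon}{u_{e,t-1}+\varepsilon}-u_e\Big)\Big]$$
over the polytope $K_t$ of allocations feasible for $\hat{\mathbf P}$ in slot $t$.
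- Step 2: Starting from the previous anchor's allocation (initially $0$), apply a feasible schedule that minimizes the window's share of $\hat P$, subject to agreeing with Step 1 at the anchor.

From now on, $u$ denotes the schedule of Step 1 and $u^{\rm RAC}$ the schedule applied.

In [5], the caps in Step 1 are rewritten as knapsack inequalities implied by (1), and the minimizer is then asserted to lie in $K_t$. A minimizer of a relaxation that lies in $K_t$ is also a minimizer over $K_t$, so our analysis covers that output as well.

### B. Competitive Analysis

The gradient of the Step 1 objective at $u_t$ has entries

$$g_{et}=\hat\alpha_{et}+\frac{\beta_e}{\eta_e}\ln\frac{u_{et}+\varepsilon}{u_{e,t-1}+\varepsilon}.$$

Since $K_t$ is convex, first-order optimality gives

$$\langle g_t,u_t\rangle\le\langle g_t,v\rangle,\qquad\forall v\in K_t.\tag{2}$$

Define the *bill* $G=\sum_t\langle g_t,u_t\rangle$. For a suitable schedule $v$, we will show

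$$
\begin{aligned}
P(u^{\rm RAC})\le\hat P(u^{\rm RAC})\le\hat P(u)&\le F(u) &&\text{(3a)}\\
&\le r_0\,G &&\text{(3b)}\\
&\le r_0\,F(v) &&\text{(3c)}\\
&\le r_0N\rho^2P_{opt}. &&\text{(3d)}
\end{aligned}
$$

Line (3a) holds because $P\le\hat P\le F$ and because, in every window, $u$ is a candidate in Step 2. Lemmas 1 and 2 give (3b), Lemma 3 gives (3c), and Lemma 4 gives (3d).

*1) Bounding the Cost by the Bill:*

**Lemma 1.** $\sum_t\sum_e\hat\alpha_{et}u_{et}\le G$.

*Proof.* For $a,b\ge0$, in either order,

$$b\ln\frac{b+\varepsilon}{a+\varepsilon}=\int_a^b\frac{b\,d\xi}{\xi+\varepsilon}\ge\int_a^b\frac{\xi\,d\xi}{\xi+\varepsilon}.$$

Take $a=u_{e,t-1}$ and $b=u_{et}$, and sum over $t$. The integrals on the right add up to an integral from $0$ to $u_{eT}$, which is nonnegative. Hence $\sum_t(g_{et}-\hat\alpha_{et})u_{et}\ge0$ for each $e$. ∎

**Lemma 2.** *In every slot,* $\sum_e\beta_e(u_{et}-u_{e,t-1})^+\le(1+m\varepsilon/\gamma)\,\eta\,\langle g_t,u_t\rangle$.

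*Proof.* It suffices to prove this for the routes of one edge cloud $i$. Drop the indices $i,t$, and mark values from slot $t-1$ with a prime. Let $s$ be loads for $u$, and define

$$p_j=\sum_{e\in E_j}g_e,\qquad B_j=\sum_{e\in E_j}g_eu_e,\qquad B=\sum_jB_j.$$

We first show that, for every route $j$ and every function $f\ge0$,

$$\sum_{e\in E_j}g_ef(u_e)\ \ge\sum_{e\in E_j:\,u_e\ge u'_e}g_ef(u_e)\ \ge\ 0.\tag{4}$$

The second inequality holds term by term. For the first, raise each resource of the route that has *fallen* ($u_e<u'_e$) by $\theta f(u_e)$. This is feasible for small $\theta>0$. Indeed, a fallen resource is strictly below its cap. If $x$ has fallen and $x=z$, then $z<x'\le z'$, so $z$ is raised by the same amount; likewise for $y$ and $w$. By (2), the fallen resources therefore contribute a nonnegative sum, which proves (4).

Taking $f(\xi)=1$ and $f(\xi)=(\xi-s_j)^+$ in (4) gives $p_j\ge0$ and $B_j\ge p_js_j\ge0$. Next, if $u_e\ge u'_e$, the inequality $b-a\le b\ln(b/a)$ gives $\beta_e(u_e-u'_e)\le\eta\,g_e(u_e+\varepsilon)$. So taking $f(\xi)=\xi+\varepsilon$ gives

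$$\sum_{e\in E_j}\beta_e(u_e-u'_e)^+\le\eta\,(B_j+\varepsilon p_j).\tag{5}$$

If $s_j=0$, the left side of (5) is zero. Otherwise, replacing $u_e$ by $\min\{u_e,u'_e\}$ on this route would be feasible and strictly cheaper at the prices $g$, contrary to (2). We sum (5) over the at most $m$ routes with $s_j>0$. It remains to show that each of them has $p_j\le B/\gamma$.

Consider any split $\sigma$ with $0\le\sigma_k\le U_k$ and $\sum_k\sigma_k\ge\hat\lambda$. Giving the amount $\sigma_k$ to all four resources of each route $k$ is feasible, so (2) yields

$$\sum_kp_ks_k\le B\le\sum_kp_k\sigma_k.$$

Thus $s$ is a cheapest split at the prices $p$. Suppose that $s_j>0$ and $p_j>0$, the case $p_j=0$ being trivial. Then $\sum_ks_k=\hat\lambda$, or we could lower $s_j$. Also, every route in $S=\{k:p_k<p_j\}$ is full, or we could shift load to it from $j$. The routes outside $S$ therefore carry $\hat\lambda-\sum_{k\in S}U_k$ in total. This amount is at least $s_j>0$, hence at least $\gamma$, and it is carried at prices of at least $p_j$. So $\gamma p_j\le B$. ∎

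*2) Bounding the Bill by Any Schedule:*

**Lemma 3.** *Every schedule $v$ feasible for $\hat{\mathbf P}$ satisfies $G\le F(v)$.*

*Proof.* Let $\phi_{et}=\frac{\beta_e}{\eta_e}\ln\frac{\Delta_e+\varepsilon}{u_{et}+\varepsilon}$. Then $0\le\phi_{et}\le\beta_e$ and $g_t=\hat\alpha_t+\phi_{t-1}-\phi_t$. By (2) and summation by parts,

$$G\le\sum_t\langle g_t,v_t\rangle=\sum_t\big[\langle\hat\alpha_t,v_t\rangle+\langle\phi_{t-1},v_t-v_{t-1}\rangle\big]-\langle\phi_T,v_T\rangle\le F(v).\qquad∎$$

*3) Choosing the Schedule:*

**Lemma 4.** *Under (H), some schedule $v$ feasible for $\hat{\mathbf P}$ satisfies $F(v)\le N\rho^2P_{opt}$.*

*Proof.* For a resource $e\in E_{ij}$ in pool $Q$, set $v_{et}=\min\{U_{ij},\rho\,u^*_t(Q)\}$. Use the loads $\min\{U_{ij},\rho s^*_{ijt}\}$. In $u^*$, a route's load is at most the total of its VM pool at either end, which is at most the total of the matching server pool. This gives (1a). Constraint (1b) is immediate, and (1c) is (H).

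Truncation never enlarges an increase. Hence each resource of $Q$ contributes to $F(v)$ at most $\rho^2$ times the operational cost of $Q$ in $P(u^*)$, plus $\rho$ times its reconfiguration cost. Finally, $\rho\ge1$ and $|Q|\le N$. ∎

This completes the chain (3). Since $\hat\lambda\ge\lambda$, the output of RAC is feasible for $\mathbf P$, and we have proved the following.

**Theorem 1.** *Assume (H). In either model, for every $\varepsilon>0$ and every window length,*

$$P(u^{\rm RAC})\le N\Big(1+\Big(1+\frac{m\varepsilon}{\gamma}\Big)\ln\Big(1+\frac\Delta\varepsilon\Big)\Big)\frac{\delta_u^2}{\delta_l^2}\,P_{opt}.$$

**Theorem 2** (the published ratio). *Assume (H) and $\gamma\ge1$. Then $P(u^{\rm RAC})\le r_1(\delta_u^2/\delta_l^2)P_{opt}$ in the per-route model. The same holds in the pooled model if $\Delta\ge(2+\varepsilon)N$.*

*Proof.* Feasibility gives $1\le\gamma\le\max_{i,t}\hat\lambda_{it}\le m\Delta$. Thus $1+m\varepsilon/\gamma\le m(\Delta+\varepsilon)$, so $r_0\le r_1$, which settles $N=1$. If $\Delta\ge(2+\varepsilon)N$, we use $1\le(1+\varepsilon/\Delta)\eta$ to get

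$$Nr_0\le N(2+m\varepsilon+\varepsilon/\Delta)\,\eta\le(m\Delta+\varepsilon)\,\eta\le r_1.\qquad∎$$

For $\gamma\ge1$ and $\varepsilon=1/m$, we have $r_0\le1+2\ln(1+m\Delta)$. In contrast, $r_1\ge1+m\Delta$ for every $\varepsilon$.

*Remark 1:* Small operational prices can replace (H) when reconfiguration prices are uniform, as they are in the experiments of [5]. Suppose that $\sum_{e\in E_{ij}}\beta_e=b_i$ for all $j\in\mathcal J_i$, and that $\sum_t\hat\alpha_{et}\le(\rho-1)\beta_e$ for all $e$. In Lemma 4, let $v$ be constant over $t\ge1$ and provide exactly for the peak workloads $\max_t\hat\lambda_{it}$. Then

$$F(v)\le\rho^2\sum_ib_i\max_t\lambda_{it}\le\rho^2\sum_e\beta_e\max_tu^*_{et}\le N\rho^2P_{opt}.$$

*Remark 2:* The dual in [5] has one reconfiguration variable per pool and slot. The value assigned to it there is our $\phi_{e,t-1}$, which can differ between resources of the same pool. This is where pooling breaks that argument. Whenever the assignment is consistent, we can group the terms of Lemma 3 by pool and obtain $G\le\hat P_{opt}$. Hence $\hat P(u)\le r_0\hat P_{opt}$, with no factor $N$. For $\gamma\ge1$, we therefore recover Theorem 2 of [5] on every instance where its dual assignment is well defined.

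## IV. Evaluation of the Conditions

We drop the conditions of Theorem 2 one at a time. In each case, the ratio of RAC becomes unbounded while $r_1\rho^2$ stays fixed. Fix any $\varepsilon$ and $\ell$, let all caps equal an integer $\Delta\ge1$, and let $T$ be a multiple of $\ell$.

**Influence of Pooling:** Take the pooled model with one core cloud, $n\le T$ edge clouds, and exact predictions. Let $\lambda_{it}=1$ if $t=i$, and $\lambda_{it}=0$ otherwise. Operational prices are zero. Core VMs have reconfiguration price $1$, and all other resources have a small price $\beta>0$. Here $m=\gamma=\rho=1$ and $N=n$.

Allocating exactly the workload starts a core VM only once, so $P_{opt}\le1+(2n+1)\beta$. Step 1 never releases anything, because each term of its objective is uniquely minimized at the previous amount. The last anchor thus has $n$ core VMs, and RAC pays at least $n$. As $\beta\to0$, the resulting lower bound on the ratio tends to $N$. For $n>r_1$, this contradicts both Theorem 2 of [5] and the overall ratio stated there.

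**Influence of Residual Workload:** In either model, take one edge cloud, core clouds $0,1,2$, exact predictions, and constant workload $\Delta+\gamma$ with $0<\gamma<1$. The VMs at cores 1 and 2 have reconfiguration price $1$. At successive anchors, they take turns having operational price $\alpha=(2/\eta)\ln(1+\gamma/\varepsilon)$. All other prices are zero.

Core 0 is free, so Step 1 reduces to a strictly convex problem in the two VM amounts, with the covering constraint $y_1+y_2\ge\gamma$. By induction neither amount exceeds $\gamma$, since truncating it would improve the objective. When core 1 is priced, the gradient at $(0,\gamma)$ satisfies $g_1\ge\alpha/2\ge g_2\ge0$, so this point is the minimizer. The other case is symmetric.

Over $k$ windows, RAC therefore pays at least $k\gamma$. Keeping the residual workload on core 1 costs at most $\gamma(1+k\alpha)$. As $k\to\infty$, the quotient tends to $1/\alpha\ge\varepsilon\eta/(2\gamma)$, which is unbounded as $\gamma\to0$.

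**Influence of Headroom:** In either model, take one edge cloud and two core clouds, with $\lambda_t=\Delta$, $\hat\lambda_t=2\Delta$, and $\rho=2$. Operational prices are zero. The VMs at the second core have reconfiguration price $L$, and all other resources have price $1$. Then $P_{opt}\le4\Delta$, but covering the predicted workload costs at least $L\Delta$. So small operational prices alone do not imply the bound $\hat P_{opt}\le\rho^2P_{opt}$ in Theorem 4 of [5].

## V. Related Work

For online covering, Buchbinder, Chen, and Naor [2] introduced this regularizer and analyzed it by fitting a dual solution. Several of our ingredients come from their analysis: the function $\phi$ is their dual assignment, and Lemma 1 and the logarithmic estimate before (5) are forms of their estimates. The residuals that define $\gamma$ are the right-hand sides of knapsack constraints like theirs.

For clouds and data centers, Jiao et al. [6] applied the method to multi-tier networks and combined it with accurate predictions. The model, RAC, and the comparison with the regularized schedule in (3a) are taken from [5]. Zhang, Zheng, and Shroff [8] used KKT conditions to obtain a logarithmic ratio of the same shape as $r_0$ for a single tier without explicit caps. Shi, Lin, and Jiao [7] designed a different regularized algorithm whose ratio improves with look-ahead.

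For $k$-server and metrical task systems, Bubeck et al. [1], Buchbinder et al. [3], and Coester and Lee [4] compare the algorithm directly with the offline solution through Bregman potentials. Lemma 3 is an argument of this kind, with potential $\langle\phi_t,v_t\rangle$.

Avoiding the offline dual is thus a known idea. However, the $k$-server analyses in [1], [3] still bound movement through the multipliers of the constraints. Our main simplification is Lemma 2, which handles caps and resource dependencies by perturbing the allocation and by observing that cheaper routes fill first. We are not aware of an earlier proof of this form, or of an earlier correction to [5].

## VI. Conclusion

We have derived a competitive ratio for RAC, under a headroom condition, from one optimality inequality and four short lemmas. It implies the published ratio when positive residual workloads are at least one and either reconfiguration is charged per route or $\Delta\ge(2+\varepsilon)N$. Without restrictions of these kinds, the published ratio does not hold.
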